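# A Mesh-Independent Iteration Bound for an Interior Point Algorithm in Elastic–Plastic Torsion

Claude

*Autonomous unpublished manuscript*

**Abstract** The finite element approximation of the elastic–plastic torsion problem is a mixed complementarity problem. Gutierrez, Mazorche, Herskovits and Chapiro observed that the iteration count of their interior point algorithm on this problem levels off under mesh refinement. We prove a bound of this kind when a centrality test is added to the line search and the initial point is feasible and centered. The result covers every smooth simply connected cross section, every twist, and linear elements on sufficiently fine quasi-uniform Delaunay meshes. With a fixed centering parameter, $O(\log(1/\varepsilon))$ Newton steps reduce the duality gap from an explicit initial point to $\varepsilon$. The constant does not depend on the mesh size $h$, and no strict complementarity is assumed. The order is sharp for $\varepsilon\ge Ch^2$ if the plastic region is nonempty. Finally, we give a Lipschitz modification of the obstacle for which the same algorithm needs at least $c\log(1/h)$ steps to reach a fixed tolerance.

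**Keywords** Interior point algorithm · Mixed complementarity problems · Mesh independence · Elastic–plastic torsion

**Mathematics Subject Classification** 90C51 · 90C33 · 65N30 · 74C05

## 1 Introduction

The stress function of a twisted elastic–plastic bar solves an obstacle problem whose obstacle is the distance to the boundary [1]. Gutierrez, Mazorche, Herskovits and Chapiro [2] discretized this problem by finite elements and solved it with FDA-MNCP, their extension of the feasible directions algorithm of [3] to mixed complementarity problems. As the number of nodes grew from 11 to 5358, the number of iterations grew only from 17 to 32, or from 15 to 26, depending on a parameter. The interior point counts of [4], reproduced in [2], do not grow at all. We ask whether the number of Newton steps can be bounded independently of the mesh.

The available theory does not give such a bound. The analysis in [2] depends on the inverse of a Jacobian that becomes singular if a single node violates strict complementarity. For monotone linear problems with $N$ unknowns, the classical bounds are $O(\sqrt N\log(1/\varepsilon))$ for short steps and $O(N\log(1/\varepsilon))$ in wide neighborhoods of the central path [5,6]. The closest result known to us is due to Vladu [7], who lowered the factor to $N^{1/3}$ for symmetric M-matrices with nonnegativity constraints. On a planar mesh of size $h$, this factor is $h^{-2/3}$. Function space analyses exist for optimal control problems in which the multiplier is obtained from the constrained variable by a bounded operator [8,9], but here that operator is the Laplacian. For primal–dual active set methods, the iteration count on obstacle problems grows under refinement [10].

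We show that, for smooth cross sections and quasi-uniform Delaunay meshes, the dimensional factor can be removed. Throughout a wide neighborhood of the central path, the Newton direction changes each slack and each multiplier by at most a fixed multiple of its value. The proof uses the yield condition $|\nabla u|\le1$. This condition does not appear in the discrete problem, but it forces the plastic region to be thick and nondegenerate.

The algorithm studied here uses the search direction and the Armijo rule of [2], with three differences:

- The initial point satisfies the linear equations.
- The line search keeps the iterates in the symmetric neighborhood of [11].
- The exponent $\beta=1$, which gives the classical long-step method, is allowed in addition to $\beta\in\,]1,2]$.

The bound is independent of the mesh for all these exponents, and it is logarithmic in $1/\varepsilon$ for $\beta=1$. We make no claim about the line search without the centrality test.

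Section 2 states the problem and the algorithm. Section 3 proves the upper and lower iteration bounds. Section 4 shows that mesh independence fails for another obstacle, and Sect. 5 contains the conclusions.

## 2 The Torsion Problem and the Algorithm

**Assumption 2.1** The cross section $\Sigma\subset\mathbb R^2$ is a bounded simply connected domain with $C^\infty$ boundary, and the twist $\theta$ is a positive constant.

Let $d$ be the distance to $\partial\Sigma$. The stress function $u$ minimizes $\int_\Sigma(\frac12|\nabla u|^2-\theta u)$ in $H^1_0(\Sigma)$ subject to $|\nabla u|\le1$. We use the following known facts.

- The function $u$ is nonnegative, and it is also the minimizer subject to $|u|\le d$ [1].
- It belongs to $C^{1,1}(\overline\Sigma)$; see [12] and [13, Theorem 5].
- There is a compact set $\mathcal R\subset\Sigma$, the ridge, such that $d\in C^\infty(\overline\Sigma\setminus\mathcal R)$ and $u<d$ on $\mathcal R$; see [14] and [13, Theorems 1–4].

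The plastic region is $P=\{x\in\Sigma:u=d\}$, and the elastic region is $E=\Sigma\setminus P$.

Consider a conforming triangulation of a polygon $\Sigma_h$ whose boundary edges join consecutive nodes on $\partial\Sigma$. Denote the nodes by $x_i$, the interior ones being $x_1,\dots,x_N$, and the piecewise linear nodal basis functions by $\varphi_i$. Set

$$M_{ij}=\int_{\Sigma_h}\nabla\varphi_i\cdot\nabla\varphi_j,\qquad m_i=\int_{\Sigma\cap\Sigma_h}\varphi_i,\qquad d_i=d(x_i),$$

and let $M=(M_{ij})_{i,j\le N}$.

**Assumption 2.2** Each triangle has diameter at most $h$ and contains a disc of radius $c_0h$. Moreover, $M_{ij}\le0$ for every interior node $x_i$ and every other node $x_j$. Finally, $h\le h_0$, where $h_0=h_0(\Sigma,\theta,c_0)$ is sufficiently small.

The sign condition holds for Delaunay meshes, in which the two angles opposite an interior edge add up to at most $\pi$.

For $\omega=(w,v,z)\in\mathbb R^{3N}$, define the slacks $a=d-z$ and $b=d+z$, and put $H=(w\bullet b,\ v\bullet a)$. Here $\bullet$ is the Hadamard product. Quotients, roots and inequalities of vectors are also taken componentwise. The discrete problem of [2, Sect. 5] is

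$$w,v,a,b\ge0,\qquad H=0,\qquad Q:=Mz-\theta m+v-w=0. \tag{1}$$

Let $\phi=w^{\mathrm T}b+v^{\mathrm T}a$ and $\mu=\phi/(2N)$. When $Q=0$, the potential function of [2] is $\phi$. If $\omega$ is feasible and $\omega^*$ solves (1), then

$$(z-z^*)^{\mathrm T}M(z-z^*)=(a-a^*)^{\mathrm T}(v-v^*)+(b-b^*)^{\mathrm T}(w-w^*)\le\phi .$$

Thus a tolerance on $\phi$ bounds the squared energy error in the same way on every mesh.

At a point with $Q=0$, the search direction $\dot\omega=(\dot w,\dot v,\dot z)$ solves

$$b_i\dot w_i+w_i\dot z_i=\rho-w_ib_i,\qquad a_i\dot v_i-v_i\dot z_i=\rho-v_ia_i,\qquad M\dot z+\dot v-\dot w=0. \tag{2}$$

The iterates are kept in the set

$$\mathcal N_\gamma=\{\omega:\ w,v,a,b>0,\ \ Q=0,\ \ \gamma\mu\le H_j\le\mu/\gamma\ \text{ for } j=1,\dots,2N\}.$$

### 2.1 Description of the Algorithm

Fix $\alpha,\eta,\nu\in\,]0,1[$, $\gamma\in\,]0,1/2]$ and $\beta\in[1,2]$.

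*Initial data:* $\omega^0\in\mathcal N_\gamma$, $\rho_0=\alpha\min\{1,(\phi^0)^{1-\beta}\}$ and $k=0$.

*Step 1:* Put $\sigma_k=\rho_0(\phi^k)^{\beta-1}$ and solve (2) at $\omega^k$ with $\rho=\sigma_k\mu^k$.

*Step 2:* Let $t^k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that

$$\omega^k+t\dot\omega\in\mathcal N_\gamma,\qquad \phi(\omega^k+t\dot\omega)\le\bigl(1-\eta t(1-\sigma_k)\bigr)\phi^k. \tag{3}$$

*Step 3:* Set $\omega^{k+1}=\omega^k+t^k\dot\omega$, increase $k$ and repeat.

An explicit initial point is

$$z^0=0,\qquad w^0=s_*/d,\qquad v^0=w^0+\theta m,\qquad s_*=\theta\max_im_id_i. \tag{4}$$

All its products $H_j$ lie in $[s_*,2s_*]$, so it belongs to $\mathcal N_\gamma$.

## 3 Theoretical Results

Assumptions 2.1 and 2.2 hold throughout. The letters $c,C$ denote positive constants that depend only on $\Sigma,\theta,c_0,\alpha,\eta,\nu,\gamma$. We write $A\asymp B$ for $cB\le A\le CB$.

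The polygons $\Sigma_h$ are uniformly Lipschitz, and their boundaries lie within $Ch^2$ of $\partial\Sigma$. Consequently

$$N\asymp h^{-2},\qquad m_i\asymp h^2,\qquad M_{ii}\le C,\qquad d_i\ge ch\quad(i\le N).$$

In particular, $\phi^0\asymp1$ for the point (4).

### 3.1 The Plastic Region

Let $g=d-u$ in $\Sigma$ and $g=0$ outside. Define

$$\Gamma=P\cup\partial\Sigma,\qquad r(x)=\operatorname{dist}(x,\Gamma),\qquad \lambda=\theta+\Delta u,$$

and, off the ridge, $\mathbf n=\nabla d$ and $p=\theta+\Delta d$. The multiplier $\lambda$ is nonnegative, vanishes in $E$, and equals $p$ almost everywhere in $P$. Hence, almost everywhere in $\Sigma\setminus\mathcal R$,

$$\Delta g=p-\lambda=p\,\mathbf 1_E\le p .$$

The free boundary of this problem was studied in [14,15]. We need estimates that hold uniformly up to $\partial\Sigma$, so we include a proof. Its first part uses the directional monotonicity argument of Alt [16].

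**Proposition 3.1** *There are $r_0>0$ and $\vartheta_0\in\,]0,\pi/2[$ such that:*

*(i) for every $y\in\Gamma$, the sector with vertex $y$, axis $-\mathbf n(y)$, half-opening $\vartheta_0$ and radius $r_0$ does not meet $E$;*

*(ii) $\lambda\ge c$ almost everywhere in $P$;*

*(iii) $g\ge c\,r^2$ in $\Sigma$.*

*Proof* (i) The function $W=1-|\nabla u|^2$ is continuous and nonnegative on $\overline\Sigma$. In $E$ it satisfies $-\Delta W=2|D^2u|^2\ge\theta^2$, so it is positive there.

Choose a smooth $\zeta$ that vanishes near $\mathcal R$ and equals one on a neighborhood $U$ of $\Gamma$. Put $Y=\zeta\,\mathbf n^\perp\cdot\nabla u$. Then $Y=0$ on $\Gamma\supset\partial E$. Also $|\Delta Y|\le C$ in $E$, because $\nabla\Delta u=0$ there and $D^2u$ is bounded. The maximum principle gives $|Y|\le CW$.

In $U\cap\Sigma$ we have $W\le2(1-\partial_{\mathbf n}u)=2\partial_{\mathbf n}g$ and $\mathbf n^\perp\cdot\nabla g=-Y$. Hence $|\nabla g|\le C\partial_{\mathbf n}g$ there. By continuity of $\mathbf n$, we can choose $r_0,\vartheta_0$ so that

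$$\partial_eg\ge\tfrac12\partial_{\mathbf n}g\ge W/4\quad\text{in }B_{r_0}(y)\cap\Sigma \tag{5}$$

for every $y\in\Gamma$ and every unit vector $e$ within an angle $\vartheta_0$ of $\mathbf n(y)$. The Lipschitz function $g\ge0$ is therefore nondecreasing in these directions in $B_{r_0}(y)$. Since $g(y)=0$, it vanishes on the stated sector.

(ii) The compact set $Z=\{W=0\}$ satisfies $P\subset Z\subset\Gamma$. On $Z$ we have $g=0$ and $\nabla g=0$; at boundary points the latter follows from $u\ge0$. It suffices to prove that $p>0$ on $Z$. Fix $y\in Z$ and put $y_s=y+s\mathbf n(y)$. For small $s$, the disc $D_s=B_s(y_s)$ lies in $\Sigma$.

If $p(y)<0$, the maximum principle gives $g\ge\frac18|p(y)|(s^2-|x-y_s|^2)$ in $D_s$ for small $s$. This contradicts $\nabla g(y)=0$. Thus $p\ge0$ on $Z$, and in particular $\{p<0\}\cap\Sigma\subset E$.

Suppose now that $p(y)=0$. Applying $\Delta$ to $|\nabla d|^2=1$ gives

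$$\partial_{\mathbf n}p(y)=-|D^2d(y)|^2\le-\theta^2/2.$$

The half-planes $\{e\cdot\nabla p(y)<0\}$ and $\{e\cdot\mathbf n(y)>0\}$ therefore intersect in a sector of opening greater than $\pi/2$, which contains $\mathbf n(y)$. It follows that $E\cup\{y\}$ contains a small closed sector with vertex $y$ and opening $\pi/k$, where $k<2$, having $\mathbf n(y)$ as an interior direction.

In this sector, compare $W$ with a small multiple of the harmonic function $\varrho^k\sin k\vartheta$, written in polar coordinates. We obtain $W(y_s)\ge c's^k$. By (5), there is $c''>0$ such that, for small $s$,

$$g(y_s)\ge c''s^{k+1}. \tag{6}$$

On the other hand, $|\Delta g|\le|p|\le Cs$ in $D_s$. Let $\hat g\ge0$ be harmonic in $D_s$ and equal to $g$ on $\partial D_s$. Then

$$|g-\hat g|\le Cs\,(s^2-|x-y_s|^2).$$

Harnack's inequality gives $\hat g(y_\epsilon)\ge\epsilon\,\hat g(y_s)/(2s)$ for $0<\epsilon<s$. Since $g(y_\epsilon)=o(\epsilon)$, letting $\epsilon\to0$ yields $\hat g(y_s)\le Cs^3$. Hence $g(y_s)\le Cs^3$, which contradicts (6).

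(iii) We have shown that $\max\{p,W\}>0$ on $\Gamma$. After decreasing $r_0$, for each $y\in\Gamma$ either $W\ge c$ throughout $B_{r_0}(y)\cap\Sigma$, or $p\ge c$ throughout this set.

Let $x\in E$ with $s=r(x)<r_0/2$, and let $y\in\Gamma$ be a nearest point. Then $B_s(x)\subset E\cap B_{r_0}(y)$. In the first case, integrating (5) from $x-s\mathbf n(y)$ to $x$ gives $g(x)\ge cs$. In the second case, $\Delta g\ge c$ in the disc $D$ with center $x-\frac s2\mathbf n(y)$ and radius $\frac s2\sin\vartheta_0$. Thus $\sup_Dg\ge cs^2$, and (5) gives $g(x)\ge\sup_Dg$. Compactness settles the points with $r\ge r_0/2$. □

Let $T$ solve $-\Delta T=1$ in $\Sigma$, with $T=0$ on $\partial\Sigma$. The next function is a regularized strong barrier in the sense of Ancona [17].

**Lemma 3.1** *There is $\delta_0>0$ such that, for every $\delta\in\,]0,\delta_0]$ and $y_0\in\Gamma$, some $\Psi\in C^\infty(\overline\Sigma)$ satisfies $\|\Psi\|_{W^{2,\infty}}\le C$ and*

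$$\Psi(x)\asymp\delta^{7/4}(\delta+|x-y_0|)^{1/4}\ \text{ in }\overline\Sigma,\qquad -\Delta\Psi\ge\frac{c\,\delta^2}{(\delta+r)^2}\ \text{ in }E. \tag{7}$$

*Proof* For $y\in\Gamma$, put $y'=y-(3\delta/\sin\vartheta_0)\mathbf n(y)$. Take polar coordinates $(\varrho,\vartheta)$ about $y'$, with $\vartheta\in[-\pi,\pi]$ measured from $\mathbf n(y)$. Define

$$\psi_y=\min\{\varrho^{1/4}\cos(\vartheta/3),\ \ell\},\qquad \ell=\tfrac12(r_0/2)^{1/4},\qquad \psi=\inf_{y\in\Gamma}\psi_y .$$

These functions are uniformly Hölder continuous with exponent $1/4$, and $\psi_y=\ell$ for $\varrho\ge r_0/2$. For small $\delta$, Proposition 3.1(i) shows that the slit $\{|\vartheta|=\pi,\ \varrho\le r_0/2\}$ is at distance at least $3\delta$ from $E$. For $|\vartheta|<\pi$,

$$-\Delta\bigl(\varrho^{1/4}\cos(\vartheta/3)\bigr)=\bigl(\tfrac19-\tfrac1{16}\bigr)\varrho^{-7/4}\cos(\vartheta/3)\ge c\varrho^{-7/4}.$$

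Hence $\psi_y$ and $\psi$ are superharmonic in $B_{2\delta}(x)$ for every $x\in E$.

Put $s=\delta+r(x)$. On $B_{2\delta}(x)$ we have $\psi\le Cs^{1/4}$. Suppose that $s\le r_1$, where $r_1$ is a small constant. On this disc, the infimum can then be restricted to those $y$ with $|x-y'|\le Cs$. For these $y$ the truncation is inactive, and $-\Delta\psi_y\ge cs^{-7/4}$. This inequality passes to the infimum in the sense of distributions, as one sees by adding the same quadratic polynomial to all the functions.

Let $J_\delta$ be a standard mollifier of radius $\delta$, and set

$$\Psi=\delta^{7/4}(\psi+\psi_{y_0})*J_\delta+\delta^2T.$$

The bound in $W^{2,\infty}$ follows from the Hölder continuity. The first part of (7) follows from $0\le\psi\le\psi_{y_0}$ and $\cos(\vartheta/3)\ge1/2$. Finally, $-\Delta\Psi(x)\ge c(\delta/s)^{7/4}$ if $s\le r_1$, and $-\Delta\Psi\ge\delta^2$ everywhere in $E$. Together these give the second part of (7). □

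### 3.2 Finite Element Estimates

Let $V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Sigma_h$, extended by zero and identified with $\mathbb R^N$. Let $I_h$ denote nodal interpolation. For $f$ defined at all nodes and $i\le N$, put

$$(L_hf)_i=\sum_jM_{ij}f(x_j)=\sum_{j\ne i}|M_{ij}|\bigl(f(x_i)-f(x_j)\bigr).$$

The operator $L_h$ coincides with $M$ on $V_h$ and annihilates affine functions. Also, $(L_hf)_i\le0$ at a local nodal minimum of $f$.

The uniform exterior disc condition implies that, at each point of $\Sigma$, the function $d$ is touched from above by a quadratic polynomial with bounded Hessian. Therefore

$$Md\ge-Cm,\qquad q:=\theta m-Md\le Cm . \tag{8}$$

The equation $Q=0$ now reads $Ma+q=v-w$.

**Lemma 3.2** (Comparison) *Let $f$ be a nodal function with $f\le0$ at the boundary nodes.*

*(i) If $(L_hf)_i\le0$ wherever $f(x_i)>0$, then $f\le0$.*

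*(ii) The vector $Y_i=d_i-f(x_i)$, $i\le N$, satisfies $MY+q\ge\theta m-L_hf$.*

*(iii) Let $X\ge0$, $Y>0$ and $S\ge0$ be vectors with $X\bullet(MX+q)\le S\le Y\bullet(MY+q)$. Then $X\le Y$.*

*Proof* Let $f^+$ be the vector of positive parts. The sign condition gives $(f^+)^{\mathrm T}Mf^+\le(f^+)^{\mathrm T}L_hf\le0$, which proves (i). Statement (ii) holds because the boundary terms in $L_hf$ are nonnegative. In (iii), $X_i>Y_i$ implies

$$(MX+q)_i\le S_i/X_i\le S_i/Y_i\le(MY+q)_i,$$

so (i) applies to $X-Y$. □

The same argument shows that $M$, plus any nonnegative diagonal matrix, has a nonnegative inverse.

For $f\in W^{2,\infty}(\Sigma)$, let $R_hf$ be the piecewise linear function that equals $f$ at the boundary nodes and satisfies $(L_hR_hf)_i=-\int_\Sigma\varphi_i\Delta f$. The usual maximum norm bound for $R_hf-f$ contains a factor $|\log h|$, which would enter the iteration count. We avoid it by estimating differences of the error.

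**Lemma 3.3** *For any two nodes $x_j,x_k$, the error $e=R_hf-f$ satisfies*

$$|e(x_j)-e(x_k)|\le C\|f\|_{W^{2,\infty}}\,h^2\Lambda^2,\qquad\Lambda=\log(2+|x_j-x_k|/h).$$

*In particular, $|e|\le C\|f\|_{W^{2,\infty}}h^2\log^2h$ at all nodes.*

*Proof* Normalize $\|f\|_{W^{2,\infty}}=1$ and extend $f$ to $W^{2,\infty}(\mathbb R^2)$. Unmarked norms and inner products are those of $L^2(\Sigma_h)$. For $\chi\in V_h$, define

$$\mathcal E(\chi):=(\nabla(R_hf-I_hf),\nabla\chi)=(\nabla(f-I_hf),\nabla\chi)+\int_{\Sigma_h\setminus\Sigma}\chi\,\Delta f .$$

Define $\Delta_h\chi\in V_h$ by $(\Delta_h\chi,\chi')=-(\nabla\chi,\nabla\chi')$ for all $\chi'\in V_h$. Note that $|\Sigma_h\setminus\Sigma|\le Ch^2$ and $\|\chi\|_{L^2(\Sigma_h\setminus\Sigma)}\le Ch\|\nabla\chi\|$.

*Step 1: a local estimate.* Suppose that $\chi$ is supported in a disc of radius $s$, where $h\le s\le C$. We claim that

$$|\mathcal E(\chi)|\le Ch^2s\,\|\Delta_h\chi\|. \tag{9}$$

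Poincaré's inequality gives $\|\nabla\chi\|\le Cs\|\Delta_h\chi\|$. This bounds the integral over $\Sigma_h\setminus\Sigma$ as required.

Let $\Phi\in H^2(\Sigma)\cap H_0^1(\Sigma)$ solve $\Delta\Phi=\Delta_h\chi$, and extend it so that $\|\Phi\|_{H^2(\mathbb R^2)}\le C\|\Delta_h\chi\|$. For $\chi'\in V_h$,

$$(\nabla(\chi-\Phi),\nabla\chi')=\int_{\Sigma_h\setminus\Sigma}(\Delta\Phi-\Delta_h\chi)\chi' .$$

Taking $\chi'=\chi-I_h\Phi$ yields $\|\nabla(\chi-\Phi)\|\le Ch\|\Delta_h\chi\|$.

Let $\zeta$ be a cutoff equal to one on the disc and supported in its double. The function $F=\zeta(f-I_hf)$ satisfies $|F|\le Ch^2$ and $|\nabla F|\le Ch$. Moreover,

$$(\nabla(f-I_hf),\nabla\chi)=(\nabla F,\nabla(\chi-\Phi))-(F,\Delta\Phi)+\int_{\partial\Sigma_h}F\,\partial_n\Phi .$$

The first two terms satisfy the bound (9). By the $W^{1,1}$ trace inequality applied to $\zeta\nabla\Phi$, the last term is at most $Ch^2(\|\nabla\Phi\|+s\|D^2\Phi\|)\le Ch^2s\|\Delta_h\chi\|$. This proves (9).

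*Step 2: a discrete dipole.* Define $G\in V_h$ by $(\nabla G,\nabla\chi)=\chi(x_j)-\chi(x_k)$ for all $\chi\in V_h$. Then $e(x_j)-e(x_k)=\mathcal E(G)$. Center all discs at $x_j$, and put

$$s_l=10\cdot2^l(h+|x_j-x_k|),\qquad A_l=B_{8s_l}\setminus B_{s_l/2}\qquad(l\ge0).$$

By the discrete Sobolev inequality [18, Sect. 4.9], the oscillation of $G$ on $B_{8s_0}$ is at most $C\Lambda^{1/2}\|\nabla G\|$. Since $\|\nabla G\|^2=G(x_j)-G(x_k)$, we obtain $\|\nabla G\|\le C\Lambda^{1/2}$.

We next use the hole-filling argument of Widman [19]. If $B_{3s_l}\subset\Sigma_h$, let $\bar G$ be the mean of $G$ on $A_l$. Otherwise let $\bar G=0$; in that case the complement of $\Sigma_h$ occupies a fixed fraction of $A_l$. In both cases,

$$\|G-\bar G\|_{L^2(A_l)}\le Cs_l\|\nabla G\|_{L^2(A_l)}.$$

Take a cutoff $\zeta$ equal to zero on $B_{s_l}$ and to one outside $B_{2s_l}$. The function $\chi=I_h(\bar G+\zeta(G-\bar G))$ belongs to $V_h$ and has equal values at $x_j$ and $x_k$. Hence $(\nabla G,\nabla\chi)=0$, which gives

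$$\int_{\mathbb R^2\setminus B_{8s_l}}|\nabla G|^2\le C\int_{A_l}|\nabla G|^2 .$$

Thus the energy outside $B_{8s_l}$ is at most $C/(C+1)$ times the energy outside $B_{s_l/2}$, and it decays geometrically in $l$. The means of $G$ on $A_l$ and $A_{l+1}$ differ by at most $C\|\nabla G\|_{L^2(A_l\cup A_{l+1})}$, and they vanish for large $l$. Consequently

$$\|\nabla G\|_{L^2(A_l)}+s_l^{-1}\|G\|_{L^2(A_l)}\le C2^{-cl}\Lambda^{1/2},\qquad |G|\le C\Lambda\ \text{ on }B_{8s_0}. \tag{10}$$

*Step 3: summation.* Let $\zeta$ be supported in a disc of radius $s$, where $h\le s\le C$, with $|D^n\zeta|\le Cs^{-n}$ for $n\le2$. For $\chi=I_h(\zeta G)$,

$$(M\chi)_i=\zeta_i(MG)_i+\sum_{i'}M_{ii'}(\zeta_{i'}-\zeta_i)(G_{i'}-G_i)+G_i(L_h\zeta)_i .$$

Here $|L_h\zeta|\le Ch^2/s^2$, and $\|\Delta_h\chi\|\le Ch^{-1}|M\chi|_{\ell^2}$. If $S$ is the $2h$-neighborhood of the support of $\zeta$, then (9) gives

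$$|\mathcal E(\chi)|\le Ch^2\Bigl(\frac sh\bigl(|\zeta(x_j)|+|\zeta(x_k)|\bigr)+\|\nabla G\|_{L^2(S)}+s^{-1}\|G\|_{L^2(S)}\Bigr).$$

Take a partition of unity on $\Sigma_h$ with two kinds of pieces. The outer pieces are supported in the annuli $B_{4s_l}\setminus B_{s_l}$, one for each $l$. The inner pieces are $O(\Lambda)$ Whitney cutoffs supported in $B_{2s_0}$, each of size comparable to $h$ plus its distance from $\{x_j,x_k\}$. By (10), the outer pieces contribute at most $Ch^2\Lambda^{1/2}$ in total. Each inner piece contributes at most $Ch^2\Lambda$. Adding these bounds proves the estimate.

The last assertion follows by taking $x_k$ on the boundary. □

**Lemma 3.4** *We have $M^{-1}m\le Cd$ and $M^{-1}(m/d)\le C$.*

*Proof* By Lemma 3.3 and $d_i\ge ch$, we have $M^{-1}m=R_hT\le T+Ch^2\log^2h\le Cd$ at the interior nodes.

Next, let $f=\sqrt{T+h}-\sqrt h$. Hopf's lemma gives $T+|\nabla T|^2\ge c$, so

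$$-\Delta f\ge c(T+h)^{-3/2}\ge c/(d+h).$$

Hence $MR_hf\ge c\,m/d$. Since $\|f\|_{W^{2,\infty}}\le Ch^{-3/2}$, Lemma 3.3 gives $R_hf\le C$. □

### 3.3 The Search Direction

We first study the central path of the problem with only the upper bound on $z$. For $\tau\ge0$, let $X(\tau)$ be the unique solution of

$$X\ge0,\qquad MX+q\ge0,\qquad X\bullet(MX+q)=\tau^2m .$$

It exists because $M$ is positive definite. Lemma 3.2(iii) gives $X(0)\le X(\tau)$ and $X(0)\le d$. Write $g_i=g(x_i)$ and $r_i=r(x_i)$. As in the classical pointwise error analysis of obstacle problems [20,21], we compare with projections of continuous barriers.

**Proposition 3.2** (Central path) *For all $\tau>0$ and $i\le N$,*

$$g_i-Ch(h+r_i)\le X_i(0)\le X_i(\tau)\le g_i+C(\tau+h)(\tau+h+r_i), \tag{11}$$

$$X_i(\tau)-X_i(0)\le C\tau\bigl(\tau+h+\sqrt{X_i(0)}\bigr). \tag{12}$$

*Proof* Fix an interior node $x_k$, a point $y_0\in\Gamma$ nearest to it, and a node $x_j$ within $Ch$ of $y_0$. Let $\tau\ge0$ and $\delta=A(\tau+h)$, where $A\ge1$ is a large constant to be chosen. Assume first that $\delta\le\delta_0$, and take $\Psi$ from Lemma 3.1. Then

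$$\Psi(x_k)\le C\delta(\delta+r_k). \tag{13}$$

By Proposition 3.1(ii) and (7), there is a small constant $\kappa>0$, independent of $A$, such that

$$\lambda-\kappa\Delta\Psi\ge c\,\delta^2/(\delta+r)^2\quad\text{a.e. in }\Sigma. \tag{14}$$

Put $f^\pm=u\pm\kappa\Psi$. Let $z^\pm$ be $R_hf^\pm$ plus the constant that makes $z^\pm(x_j)=f^\pm(x_j)$. By Lemma 3.3 and (7), for large $A$ every node $x$ satisfies

$$|z^\pm-f^\pm|\le Ch^{7/4}(h+|x-y_0|)^{1/4}\le CA^{-7/4}\Psi\le\kappa\Psi/2 .$$

In particular, $z^-<0<z^+$ at the boundary nodes.

*Upper bound.* The vector $Y=d-z^-$ satisfies $g+\kappa\Psi/2\le Y\le g+2\kappa\Psi$. By Proposition 3.1(iii), $Y_i\ge c(\delta+r_i)^2$. Lemma 3.2(ii) and (14) give

$$(MY+q)_i\ge\int_\Sigma(\lambda-\kappa\Delta\Psi)\varphi_i\ge\frac{c\,m_i\delta^2}{(\delta+r_i)^2}.$$

Thus $Y\bullet(MY+q)\ge c\delta^2m\ge\tau^2m$ for large $A$, and $X(\tau)\le Y$. With (13), this is the upper bound in (11) at $x_k$.

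*Lower bound.* Take $\tau=0$, so that $\delta=Ah$. Put $z^*=d-X(0)$, which satisfies $Mz^*\le\theta m$. At a node where $z_i^*>z^+(x_i)$, we have

$$g_i\ge\kappa\Psi(x_i)/2\ge cA^2h^2.$$

If the support of $\varphi_i$ met $P$, then $g_i\le Ch^2$, because $g$ is $C^{1,1}$ near $P$ and vanishes on $P$ together with its gradient. For large $A$, this support therefore misses $P$, and

$$(L_hz^+)_i=\int_\Sigma(\theta-\kappa\Delta\Psi)\varphi_i\ge\theta m_i\ge(Mz^*)_i .$$

Lemma 3.2(i) gives $z^*\le z^+$. Hence $X(0)\ge g-2\kappa\Psi$, and (13) gives the lower bound in (11).

Now fix $A$ and require $Ah_0\le\delta_0/2$. If $\delta>\delta_0$, then $\tau\ge c$. Lemma 3.2(ii)–(iii), with the constant function $f=-\tau^2/\theta$, gives $X(\tau)\le d+\tau^2/\theta\le C\tau^2$. This completes the proof of (11).

*Proof of (12).* Proposition 3.1(iii) and (11) imply $r_i\le C(h+\sqrt{X_i(0)})$. This proves (12) for $\tau\ge h$. For $\tau<h$, put $s=\tau/h$ and $Y=(1-s)X(0)+sX(h)$. Then

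$$Y\ge sX(h),\qquad MY+q\ge s\,(MX(h)+q),$$

so $Y\bullet(MY+q)\ge\tau^2m$. Consequently $X(\tau)-X(0)\le s\,(X(h)-X(0))$, and (12) follows from the case $\tau=h$. □

We return to the problem with both bounds. For $\omega\in\mathcal N_\gamma$, put $\tau=\sqrt\phi$. Then

$$w_ib_i\asymp v_ia_i\asymp\tau^2h^2. \tag{15}$$

Since $a+b=2d$ and any two products differ by a factor of at most $\gamma^{-2}$,

$$a_i\le\tfrac12\gamma^2d_i\ \Rightarrow\ w_i\le v_i/2,\qquad b_i\le\tfrac12\gamma^2d_i\ \Rightarrow\ v_i\le w_i/2. \tag{16}$$

Fix a constant $A_1$ such that $A_1^2\tau^2m\ge\frac94\,v\bullet a$ throughout $\mathcal N_\gamma$, and put $\bar X=X(A_1\tau)$.

**Lemma 3.5** *Every $\omega\in\mathcal N_\gamma$ satisfies $b\ge cd$ and $X(0)-C\tau^2\le a\le\bar X$.*

*Proof* We have $a\bullet(Ma+q)\le a\bullet v$, so Lemma 3.2(iii) gives $a\le\bar X$.

Let $\epsilon=\min_jb_j/d_j$ be attained at $i$. We may assume that $\epsilon\le\gamma^2/2$. Then $(Mb)_i\le\epsilon(Md)_i$, while $Mb=Md+\theta m+w-v$. By (16) and (8),

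$$w_i/2\le w_i-v_i\le-(1-\epsilon)(Md)_i\le Ch^2 .$$

Thus $b_i\ge c\tau^2$ by (15). On the other hand, $a_i\ge3d_i/2$, $X_i(0)\le d_i$ and $h^2\le Cd_i$. Hence (12) gives

$$d_i/2\le\bar X_i-X_i(0)\le C\tau(\tau+\sqrt{d_i}).$$

It follows that $d_i\le C\tau^2$, and so $\epsilon\ge c$.

Now $w\le C\tau^2m/d$, and Lemma 3.4 gives $M^{-1}w\le C\tau^2$. The positive vector $Y=a+M^{-1}w$ satisfies $MY+q=v>0$. Therefore $X(0)\le Y\le a+C\tau^2$. □

**Theorem 3.1** (Search direction) *Under Assumptions 2.1–2.2, there is $K=K(\Sigma,\theta,c_0,\gamma)\ge1$ such that, for every $\omega\in\mathcal N_\gamma$ and every $\rho\in[0,\mu]$, the solution of (2) satisfies*

$$|\dot z|\le K\min\{a,b\},\qquad|\dot w|\le Kw,\qquad|\dot v|\le Kv .$$

*Proof* Eliminating the multipliers from (2) gives

$$\mathcal L\dot z=(v-\rho/a)-(w-\rho/b),\qquad\mathcal L=M+\operatorname{diag}(v/a+w/b).$$

As in [7], we exploit $\mathcal L^{-1}\ge0$. It gives $|\dot z|\le\xi/\gamma$, where $\xi=\mathcal L^{-1}(v+w)$. It suffices to prove $\xi\le C\min\{a,b\}$, since the bounds on $\dot w$ and $\dot v$ then follow from (2).

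By (8), the vector $Y=2d+CM^{-1}m$ satisfies $MY\ge0$ and $Y\ge\max\{a,b\}$. Thus $\mathcal LY\ge v+w$, and Lemmas 3.4 and 3.5 give

$$\xi\le Cd\le Cb. \tag{17}$$

Next, by the arithmetic–geometric mean inequality and the choice of $A_1$,

$$\bigl(\mathcal L(\bar X-a)\bigr)_i\ge\frac{A_1^2\tau^2m_i}{\bar X_i}+\frac{v_i\bar X_i}{a_i}-2v_i+w_i\ge v_i+w_i .$$

Hence $\xi\le\bar X-a$. By (12) and Lemma 3.5,

$$\xi\le C\tau(\tau+h+\sqrt a). \tag{18}$$

Let $K_1=\max_j\xi_j/a_j$ be attained at $i$. If $a_i\ge\gamma^2d_i/2$, then (17) bounds $K_1$. We may therefore assume, by (16), that $w_i\le v_i/2$. Since $\xi-K_1a$ has a zero maximum at $i$,

$$(M\xi)_i\ge K_1(Ma)_i=K_1(v_i-w_i-q_i).$$

It follows that

$$\tfrac32v_i\ge(\mathcal L\xi)_i\ge K_1\bigl(\tfrac32v_i-q_i\bigr).$$

If $q_i\le v_i$, this gives $K_1\le3$. Otherwise $v_i\le Ch^2$ by (8), so $a_i\ge c\tau^2$ by (15). Then (18) gives $K_1\le C+C\tau h/a_i$, which is bounded if $a_i\ge\tau h$.

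It remains to treat $c\tau^2\le a_i<\tau h$. In this case $\tau\le Ch$, $a_i\le Ch^2$ and $v_i\ge c\tau h$. Summing over interior nodes,

$$\sum_{j\ne i}|M_{ij}|a_j=M_{ii}a_i+q_i-(v_i-w_i)\le Ch^2 .$$

By (18) and the Cauchy–Schwarz inequality, $\sum_{j\ne i}|M_{ij}|\xi_j\le C\tau h\le Cv_i$. Row $i$ of $\mathcal L\xi=v+w$ now gives

$$K_1v_i\le v_i+w_i+\sum_{j\ne i}|M_{ij}|\xi_j\le Cv_i .$$

Thus $K_1\le C$ in all cases. □

### 3.4 Global Convergence

**Theorem 3.2** *Under Assumptions 2.1–2.2, for every $\omega^0\in\mathcal N_\gamma$ the algorithm of Sect. 2.1 satisfies*

$$t^k\ge c\,\sigma_k,\qquad\phi^{k+1}\le(1-c\,\sigma_k)\phi^k .$$

*For every $\varepsilon\in\,]0,\phi^0[$, it reaches $\phi\le\varepsilon$ within*

$$1+\frac C{\rho_0}\int_\varepsilon^{\phi^0}s^{-\beta}\,ds$$

*iterations. In particular, for $\beta=1$ the bound is $1+C\log(\phi^0/\varepsilon)$. For $\beta\in\,]1,2]$ and the initial point (4), it is at most $1+C\varepsilon^{1-\beta}/(\beta-1)$. The constants do not depend on $h$ or $\varepsilon$.*

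*Proof* The potential decreases, so $\sigma_k\le\alpha$ and Theorem 3.1 applies. We drop the index $k$. All slacks and multipliers remain positive for $t<1/K$. By (2),

$$H_j(t)=(1-t)H_j+t\sigma\mu+t^2e_j,\qquad\mu(t)=(1-t)\mu+t\sigma\mu+t^2\bar e,$$

where $|e_j|\le K^2H_j\le K^2\mu/\gamma$ and $|\bar e|\le K^2\mu$.

Since $\gamma\le1/2$, both $H_j(t)-\gamma\mu(t)$ and $\mu(t)/\gamma-H_j(t)$ are at least $t\mu(\sigma/2-2tK^2/\gamma)$ for $t\le1$. The Armijo condition holds if $tK^2\le(1-\eta)(1-\sigma)$. Hence (3) holds whenever

$$0<t\le\bar t:=\frac{\gamma(1-\eta)(1-\alpha)}{4K^2}\,\sigma .$$

Therefore $t^k\ge\nu\bar t$, and (3) gives the stated decrease. Finally,

$$\int_{\phi^{k+1}}^{\phi^k}s^{-\beta}\,ds\ge(\phi^k-\phi^{k+1})(\phi^k)^{-\beta}\ge c\rho_0 .$$

Summing over the steps that end with $\phi>\varepsilon$ proves the iteration bound. □

### 3.5 Rate of Convergence

If part of the bar has yielded, no value of $\beta$ gives faster than linear convergence while $\phi$ exceeds a multiple of $h^2$. We use the following consequence of (2), where the superscript $+$ denotes the next iterate:

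$$\frac{a_i^+}{a_i}+\frac{v_i^+}{v_i}=2+t\Bigl(\frac\rho{v_ia_i}-1\Bigr)\in\Bigl[1,\ 1+\frac1\gamma\Bigr]. \tag{19}$$

**Theorem 3.3** *Suppose that Assumptions 2.1–2.2 hold, that $P\ne\emptyset$, and that the initial point is (4). Then $\phi^{k+1}\ge c\,\phi^k$ whenever $\phi^k\ge Ch^2$. Consequently, for $Ch^2\le\varepsilon<\phi^0$, at least $c\log(\phi^0/\varepsilon)$ iterations are needed to reach $\phi\le\varepsilon$.*

*Proof* Some point of $E$ is closer to $P$ than to $\partial\Sigma$. We can therefore fix a disc $D\subset E$ with $\overline D\subset\Sigma$ and a point $y\in\partial D\cap P$. Put $\tau=\sqrt{\phi^k}\le C$ and $\tau_+=\sqrt{\phi^{k+1}}$. It suffices to show that, for a small constant $s>0$, the inequalities $h\le s^2\tau$ and $\tau_+\le s^2\tau$ cannot both hold. Assume that they do. The constants below are independent of $s$.

On the radius of $D$ ending at $y$, take the point at distance $s\tau$ from $y$, and choose a node $x_i$ within $h$ of it. Then $r_i\asymp|x_i-y|\asymp s\tau$. By Proposition 3.1(iii) and $\nabla g(y)=0$, we have $g_i\asymp s^2\tau^2$. Lemma 3.5 and (11) give

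$$a_i\le C\tau^2,\qquad|a_i^+-g_i|\le Cs^3\tau^2 .$$

Thus $a_i^+\asymp s^2\tau^2$ for small $s$.

We claim that $a_i\ge c\tau^2$. Let $x_l$ minimize $a_l+|x_l-x_i|^2$ over all nodes, with $a=0$ on the boundary. Then $a_i\ge a_l+|x_l-x_i|^2$. There are two cases.

- If $a_l\ge\gamma^2d_l/2$, then $a_i\ge c$, because $d_l+|x_l-x_i|\ge d_i\ge c$.
- Otherwise $x_l$ is interior, and minimality gives $(Ma)_l\le Ch^2$. By (16) and (8), $v_l/2\le(Ma+q)_l\le Ch^2$. Hence $a_i\ge a_l\ge c\tau^2$ by (15).

The claim follows. Using (15) at both iterates, we conclude that

$$\frac{a_i^+}{a_i}\le Cs^2,\qquad\frac{v_i^+}{v_i}\le C\,\frac{\tau_+^2}{\tau^2}\,\frac{a_i}{a_i^+}\le Cs^2 .$$

For small $s$, this contradicts (19). □

## 4 A Problem with a Different Obstacle

Theorem 3.2 is not a consequence of the properties of $M$ alone. The following problem has the same matrix as the circular bar of [2].

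**Problem 4.1** Let $\Sigma$ be the unit disc and $\theta=16$. In (1), in the algorithm and in (4), replace $d$ by

$$\hat d(x)=\min\{1-|x|,\ \tfrac12+|x|\}.$$

Like the distance function, $\hat d$ vanishes on $\partial\Sigma$ and satisfies $|\nabla\hat d|=1$ almost everywhere.

**Proposition 4.1** *Under Assumption 2.2, there are $\varepsilon_0,c>0$, independent of $h$, such that for all sufficiently small $h$ the algorithm started at (4) needs at least $c\log(1/h)$ iterations to reach $\phi\le\varepsilon_0$ on Problem 4.1.*

*Proof* Lemmas 3.2 and 3.3 and relations (15) and (19) remain valid, now with $q=\theta m-M\hat d$. Initially $v_i\le Ch^2$ at the nodes with $|x_i|\le1/2$. By (19), one step multiplies $v_i$ by at most $1+1/\gamma$. It therefore suffices to show that $\phi\le\varepsilon_0$ forces $v_i\ge m_i/\sqrt h$ at some node with $|x_i|\le\sqrt h$.

Put

$$\varrho=\sqrt{|x|^2+h^2},\qquad f=\tfrac12+\tfrac12\varrho-4|x|^2,\qquad\underline z=R_hf-2h^{3/4}.$$

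Since $\|f\|_{W^{2,\infty}}\le C/h$, Lemma 3.3 gives $f-3h^{3/4}\le\underline z\le f-h^{3/4}$ at all nodes when $h$ is small. In particular, $\underline z<0$ on the boundary.

Because $\hat d\ge\frac12+|x|-4|x|^2$, the vector $Y=\hat d-\underline z$ satisfies $Y_i\ge\varrho(x_i)/2$. Lemma 3.2(ii) and $\Delta\varrho\ge1/\varrho$ give

$$(MY+q)_i\ge\tfrac12\int_\Sigma\varphi_i\,\Delta\varrho\ge\frac{m_i}{4\varrho(x_i)} .$$

Thus $Y\bullet(MY+q)\ge m/8\ge v\bullet a$ when $\phi\le\varepsilon_0$ and $\varepsilon_0$ is small. Lemma 3.2(iii) yields $z\ge\underline z$.

Consider $F=z-R_h(|x|^2)/(4\sqrt h)$ on the nodes with $|x|\le\sqrt h+h$. At those with $|x|>\sqrt h$, the bound $z\ge\underline z$ and Lemma 3.3 give

$$F\ge\tfrac12+\tfrac14\sqrt h-o(\sqrt h).$$

At the node nearest the origin, $z\le\hat d$ gives $F\le\frac12+o(\sqrt h)$. Hence the minimum is attained at a node with $|x_i|\le\sqrt h$, and $(L_hF)_i\le0$ there. Since $L_hR_h(|x|^2)=-4m$, this means that $(Mz)_i\le-m_i/\sqrt h$. The equation $Q=0$ then gives $v_i\ge m_i/\sqrt h$. □

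## 5 Conclusions

With a centrality test and the feasible initial point (4), the interior point iteration of [2] solves the discrete torsion problem to a given tolerance in a number of steps bounded independently of the mesh. This holds for every smooth simply connected cross section and every twist, on sufficiently fine quasi-uniform Delaunay meshes. For $\beta=1$ the bound is $O(\log(1/\varepsilon))$, and this order is sharp for $\varepsilon\ge Ch^2$ when the plastic region is nonempty. The properties of the plastic region used in the proof are derived from the yield condition rather than assumed. Problem 4.1 shows that the conclusion does not extend to all Lipschitz obstacles.

The constants depend on $\Sigma$ and $\theta$ through compactness arguments and are not explicit. Cross sections with corners, graded meshes, the line search without the centrality test, and the sharp dependence on $\varepsilon$ for $\beta>1$ are not covered.
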